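# Decentralized Asynchronous Optimization of Convex Discrete Event Systems with an Unknown Stability Region

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Convergence proofs for on-line optimization by perturbation analysis usually assume that every admissible control keeps the system stable. We remove this assumption for precedence (max-plus) networks whose activity durations are convex in the control and have bounded logarithmic gradients. We first show that the usual additive estimator can keep a stabilizable queue overloaded forever, however small the step size. We then give a decentralized asynchronous scheme and prove an inequality that holds for every input. It bounds the realized cost by the cost of any fixed control, plus an error that depends on the input only through the congestion periods of that control. For event graphs with ergodic renewal input and i.i.d. job durations having a finite moment of order above two, one untuned scheme attains the best steady-state cost of a fixed control almost surely, provided some control has load below one. Suppose further that fourth moments are finite, an optimal control has load below one, and a design constant is small enough. Then the expected regret is $O(\sqrt T)$, and it is $O(\log T)$ for a strongly convex operating cost.

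## 1 Introduction

In this paper, we ask whether a Discrete Event System (DES) can optimize itself on line without being told which controls are stable. The system consists of $K$ components sharing a control vector $u$ in a convex set $U$. The schemes of interest have the form

$$u\leftarrow\Pi_U(u-\epsilon g),\tag{1}$$

where $g$ is a gradient estimate computed by one component, $\epsilon$ is the step size, and $\Pi_U$ is the Euclidean projection. Vázquez-Abad, Cassandras and Julka [19] showed that the components may perform such updates asynchronously if their estimators are additive and asymptotically unbiased. Four issues separate that result from a guarantee for a system facing unknown traffic.

**1. Stability.** In [19] the controlled process is assumed tight. In their polling example, this is verified by confining each service share to values above the corresponding arrival rate. The designer must therefore know enough about the traffic to choose $U$ inside the stability region. Similar assumptions appear in the classical theory [5, 8, 14, 15]. They persist in the polylogarithmic regret bound of Chen, Liu and Hong [4] for the $GI/GI/1$ queue, and in the rates of Che, Dong and Tong [3], who require a Lyapunov function common to all controls. Comte et al. [6] allow unstable policies, but their convergence is local. Wang, Zhang and Ying [21] fall back on a known stabilizing policy.

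**2. Memory of the Estimator.** An additive estimator is not reset when the control changes. In an overloaded queue, its memory then grows without bound. We shall see that this can prevent recovery.

**3. Probabilistic Structure.** The analyses above use Markov or regenerative structure, with continuity or mixing conditions across the controls. Such conditions are hard to verify in networks and may fail for dependent traffic.

**4. Realized Cost.** A limiting differential equation for the control does not bound the delay suffered while learning. Walton and Xu [20] bound waiting times in one queue by the regret of its service times. When capacity is costly or shared, however, minimizing service times does not minimize cost. Online optimization with unbounded memory [13] requires a quantitative bound on the influence of past decisions, and under overload this influence does not fade.

Our contributions are as follows. Proposition 1 shows that the additive scheme can fail outside the stability region. Theorem 1, the main result, is a deterministic cost inequality for a modified scheme on convex precedence networks. It compares the scheme with one fixed control and assumes nothing about the stability of any other. Theorem 2 and Corollaries 1 and 2 derive almost sure optimality and regret bounds for stationary ergodic input, under moment conditions. We need convexity of the sample durations and we do not control arrivals, so our results do not contain those of [3, 4, 19].

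Several ingredients are borrowed. The estimator comes from perturbation analysis [9], and the projection argument from online gradient descent [10, 22]. Weighting by congestion, with a quadratic potential, follows max-weight scheduling [16, 18]. Alternating between objective and feasibility steps goes back to Polyak [17], and our congested intervals resemble the burstiness constraints of Cruz [7]. The new step is to use a long critical path as a separating inequality against the comparison control. Its surplus pays for both the age of the gradient information and the cost of overload.

Section 2 gives the model and section 3 the scheme. Section 4 contains the analysis, and section 5 applies it to event graphs with renewal input.

## 2 Network Model and Problem Formulation

Let $U\subset\mathbb R^d$ be compact and convex, with diameter at most $R$. Each component receives a sequence of *jobs* with nondecreasing release times $r_n\ge0$, finitely many in any bounded interval. A job is a finite nonempty set of *activities*. Each activity has finitely many *predecessors*, which belong to the same job or to earlier jobs of the same component. The precedence relation is acyclic.

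An activity $a$ starts once its job is released and its predecessors have ended. It ends when the integral of its speed $1/s_a(u(t))$ reaches one. Thus $s_a(v)$ is its duration under a fixed control $v$. Job $n$ departs at the time $e_n$ when all its activities have ended, and is *present* during $[r_n,e_n)$. The model includes FIFO tandem lines, blocking, window flow control and fork-join networks; see [2].

Component $k$ also incurs an operating cost at rate $c_k(u)$, and we set $c=\sum_kc_k$.

**Assumption 1:** The functions $s_a>0$ and $c_k$ are convex and continuously differentiable on $U$, with $|\nabla s_a|\le Gs_a$ and $|\nabla c_k|\le G$.

It follows that $s_a(u)\le\kappa s_a(v)$ for all $u,v\in U$, where $\kappa=e^{GR}$. Let $\mu\ge0$ be such that $c(u)-\mu|u|^2/2$ is convex.

A *chain* $\pi$ is a sequence of activities, each a predecessor of the next. Let $r(\pi)$ be the release time of the job containing its first activity, and let $s_\pi=\sum_{a\in\pi}s_a$. Under a fixed control $v$, the delay of job $n$ is

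$$W_n(v)=\max_\pi\{r(\pi)+s_\pi(v)\}-r_n,\tag{2}$$

where $\pi$ ranges over the chains ending in job $n$. If $Q(t)$ is the number of jobs present under the on-line scheme, we wish to compare

$$\mathcal L(T)=\int_0^T[Q(t)+c(u(t))]\,dt\qquad\text{and}\qquad\mathcal L_v(T)=\sum_{r_n\le T}W_n(v)+Tc(v).$$

Sums over jobs include all components. The *input*, consisting of the release times, precedence relation and duration functions, is arbitrary until Assumption 3.

**Example:** Let $K$ FIFO queues share a channel, with queue $k$ served at rate $u_k$. This is a rate-sharing version of the polling problem in [19]. Take $U=\{u:\sum_ku_k=1,\ u_k\ge\underline u\}$, where the floor $\underline u>0$ is unrelated to the traffic. A packet of size $\sigma$ at queue $k$ has $s_a(u)=\sigma/u_k$. Assumption 1 holds with $G=1/\underline u$, even for unbounded packet sizes. Most of $U$ may be unstable. △

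## 3 Estimators and Control Structure

### 3.1 Critical Chain Estimators

Each activity starts either at the release of its job or at the end of a predecessor, which we call its trigger. Ties are broken arbitrarily. Following triggers backwards gives the *critical chain* $\pi$ of the activity. This chain starts at time $r(\pi)$ and runs without gaps. The critical chain of a departing job is that of its last activity to end.

Along a critical chain, define

$$\gamma(t)=\nabla\log s_a(u(t)),\qquad a=\text{the activity of the chain in progress at }t.$$

Under a fixed control, $\int_{r(\pi)}^{e_n}\gamma\,dt=\nabla s_\pi$. This is the usual perturbation analysis estimate of the gradient of (2). In the Example, the only nonzero entry of $\gamma$ is $-1/u_k$, so packet sizes need not be known.

### 3.2 Failure of the Additive Scheme

Consider one FIFO queue with $r_n=n-1$, service time $s(u)=\frac12+u^2$, $U=[-3,3]$ and $c=0$. The control $u=0$ gives every job delay $\frac12$. Let $u_n$ be the control used for job $n$. At each departure, apply (1) with the additive estimate, which is the sum of $s'(u_i)$ over the current busy period.

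**Proposition 1** *If $u_1=2$, then for every $\epsilon\in(0,1]$ the delay of job $n$ is at least $n/2$.*

**Proof:** During the first busy period, the unprojected recursion is $u_{n+1}=u_n-2\epsilon\sum_{i\le n}u_i$. Its solution is

$$u_n=\frac{2\cos((n-\frac12)\omega)}{\cos(\omega/2)},\qquad\cos\omega=1-\epsilon,\quad0<\omega\le\pi/2.$$

Since $|u_n|\le2\sqrt2$, the projection is inactive. Moreover,

$$\sum_{i\le n}u_i^2\ge2n+\frac{\sin2n\omega}{\sin\omega}\ge n.$$

Indeed, the fraction is nonnegative if $2n\omega\le\pi$, and otherwise it is at least $-\pi/(2\omega)\ge-n$. Hence $e_n\ge3n/2>r_{n+1}$. By induction the busy period never ends, and $e_n-r_n\ge n/2$. □

During overload, the estimator acts as momentum without friction. The control crosses the stability region repeatedly and never settles there.

### 3.3 Decentralized Control with Alarms

The scheme uses a nominal step size $\epsilon(t)$ and a second design function $\eta(t)$. Set

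$$b=\epsilon^{-1/2},\qquad H=\eta^4b,\qquad h=\eta^5b.$$

Here $H$ sets the normal memory of the estimator, and $h$ is the job age that raises an alarm.

**Assumption 2:** The functions $b$ and $\eta$ are continuously differentiable, $h$ is nondecreasing, and

$$0\le b'\le1,\qquad0<\eta\le\tfrac14,\qquad0\le(1/\eta)'\le\frac1{t+b(0)},\qquad H\ge1.$$

Constants $\eta\le\frac14$ and $\epsilon\le\eta^8$ qualify. So does the *universal choice*

$$\epsilon(t)=(t+t_*)^{-1/2},\qquad\eta(t)=1/\log(t+t_*),\tag{3}$$

where $t_*$ is a sufficiently large absolute constant.

Each component keeps its own *checkpoints* $t_j$; we suppress the component index. Let $A_j$ be the age of its oldest job present at $t_j$, or zero if there is none. Define

$$t_0=0,\qquad z_j=\max\{b(t_j),A_j\},\qquad\ell_j=\eta(t_j)^4z_j,\qquad t_{j+1}=t_j+\ell_j.$$

Checkpoint $j$ is an *alarm* if $A_j>h(t_j)$. By convention $t_{-1}=A_{-1}=0$, and $-1$ is not an alarm.

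The component posts $A_j$ for use during $(t_j,t_{j+1}]$. Let $z(t)$ be the maximum of $b(t)$ and the $K$ posted ages. A message is needed only when the old or new posted age exceeds $b$.

**Decentralized Control Structure.** The initial control is any point of $U$. Each component $k$ acts as follows.

1. At each positive integer time $t$, it produces the *cost increment* $\int_{t-1}^t\nabla c_k(u(s))\,ds$.

2. If checkpoint $j-1$ is not an alarm, each of the first $\lfloor b(t_j)\rfloor$ jobs departing in $(t_j,t_{j+1}]$ produces the *departure increment*
$$\int_{\max\{r(\pi),t_{j-1}\}}^{e_n}\gamma\,dt,$$
where $\pi$ is the job's critical chain. Other departures produce nothing.

3. At an alarm $t_j$, it takes the critical chain $\pi$ of a running activity of its earliest job present. It produces the *alarm increment*
$$w_j\int_{\max\{r(\pi),t_{j-1}\}}^{t_j}\gamma\,dt,\qquad w_j=\frac{A_j}{\eta(t_j)^3}.$$

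4. It reports alarm increments immediately. It reports the other increments, called *ordinary*, in arbitrary batches within one time unit of their production. A report with sum $g$ at time $t$ changes the common control by
$$u\leftarrow\Pi_U\big(u-z(t)^{-2}g\big).\tag{4}$$

As in [19], messages take effect instantly. Simultaneous reports are applied in any order. The running activity in step 3 exists because all earlier jobs have departed.

The integrals require only two vectors per running activity, one for each of the last two checkpoint intervals. An activity passes these vectors to those it triggers. While critical chains are short and the cap in step 2 is not reached, the scheme is the additive scheme (1).

## 4 Sample Path Convergence Analysis

Fix $v\in U$, $\delta\in(0,1)$, $\Lambda\ge1$ and $T\ge b(0)$, and write $\eta_T=\eta(T)$. The letter $C$ denotes constants depending only on $K,G,R,\Lambda$. Assumptions 1 and 2 are in force throughout.

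### 4.1 Congested Intervals

For a compact interval $I$, let $N(I)$ be the number of jobs released in $I$. Let $S(I)$ be the largest $s_\pi(v)$ over chains formed from these jobs, or zero if there are none. Call $I$ *congested* if

$$|I|\le1,\qquad\text{or}\qquad N(I)>\Lambda|I|,\qquad\text{or}\qquad S(I)>(1-\delta)|I|.$$

Let $B(t)\ge1$ be the supremum of the lengths of the congested intervals containing $t$. It plays the role of a busy period length under $v$, and it does not depend on the scheme. Our error term is

$$\mathcal E=\int_0^T\psi(t)\,dt,\qquad\psi(t)=\min\{B(t),\,\epsilon(t)B(t)^3\}.$$

For $t\in I$ we have

$$N(I)\le\Lambda\max\{|I|,B(t)\},\qquad S(I)\le(1-\delta)\max\{|I|,B(t)\}.\tag{5}$$

Otherwise $I$ could be extended to a congested interval longer than $B(t)$. Also, for $t\le T$ and $x\ge1$,

$$B(t)\ge H(t)/x\quad\Longrightarrow\quad B(t)\le x^2\eta_T^{-8}\psi(t).\tag{6}$$

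Suppose that $[0,T]$ is itself congested. Then $B(t)\ge T\ge b(t)/2$ on $[0,T]$, so $\psi\ge B/4$. Since $Q\le\Lambda B$ by (5), we obtain

$$\mathcal L(T)-\mathcal L_v(T)\le C\mathcal E.\tag{7}$$

Through section 4.4, we therefore assume that $[0,T]$ is not congested. We also restrict the definition of $B$ to subintervals of $[0,T]$, which can only decrease $\mathcal E$. Inequalities (5) remain valid for $I\subset[0,T]$, because the required extensions have length less than $T$.

For a congested interval $I$ and for $D\ge0$, set

$$\varphi(I)=\frac{|I|^3}{(b(\min I)+|I|)^2},\qquad\Psi_D(t)=\sup\{\varphi(I):I\text{ congested},\ \operatorname{dist}(t,I)\le D|I|\},$$

with $\sup\emptyset=0$.

**Lemma 1** *We have $\int\Psi_D\,dt\le(2D+1)\mathcal E$ and $\sum_{r_n\le T}\psi(r_n)\le4\Lambda\mathcal E$.*

**Proof:** See Appendix.

### 4.2 Properties of the Increments

We first close the accounts at time $T$. Only jobs released before $T$ and checkpoints before $T$ are used.

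A job still present at $T$ is treated as departing at $T$, subject to step 2. Its critical chain is taken to be that of a running activity which belongs to the job or precedes one of its activities through a chain. We add cost increments for $[\lfloor T\rfloor,T]$ if $T$ is not an integer, and report all pending increments at $T$.

Nothing before $T$ is changed. With $W_n=e_n-r_n$, we now have $\int_0^TQ\,dt=\sum_nW_n$.

Each increment $i$ has a production time $\tau_i$, a report time $\tau_i'\in[\tau_i,\tau_i+1]$, and a window $[\tau_i-\lambda_i,\tau_i]$. It equals $\omega_i\int\gamma_i\,dt$ over that window, with $|\gamma_i|\le G$. The weight $\omega_i$ is $w_j$ for an alarm increment and one otherwise. Define

$$m_i=\omega_i\lambda_i,\qquad F_i=\omega_i\int_{\tau_i-\lambda_i}^{\tau_i}\langle\gamma_i(t),u(t)-v\rangle\,dt.$$

We call $m_i$ the *mass* of the increment. Alarm increments are also indexed by their checkpoints. The proof consists in bounding $\sum_iF_i$ from both sides.

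The following facts come directly from the definitions.

**(F1)** $H$ is nondecreasing and $H'\le1/256$. If $s\le t\le2s+b(0)$, then $\eta(t)\le\eta(s)\le2\eta(t)$.

**(F2)** We have $z_j\le t_j+b(0)$ and $\ell_j\ge H(t_j)$. For $j\ge1$, we have $A_j\le A_{j-1}+\ell_{j-1}$, $z_j\le2z_{j-1}$ and $\ell_j\le2\ell_{j-1}$. Also $z(t)\ge z_{j-1}$ on $(t_{j-1},t_j]$.

**(F3)** A job of the component that has not departed by $t_j$ has $r_n\ge t_j-A_j$.

**(F4)** Suppose $j-1$ is not an alarm. Then $\ell_j=H(t_j)$, and $\ell_{j-1}=H(t_{j-1})$ if $j\ge1$. Every job departing in $(t_j,t_{j+1}]$ has its whole sojourn in $[t_{j-1}-A_{j-1},t_{j+1}]$, an interval of length at most $3H(t_j)$. Every ordinary increment has $\lambda_i\le2H(\tau_i)$.

At an alarm, write $\eta=\eta(t_j)$. Then $A_j\ge\eta^5z_j=\eta\ell_j$, and the critical chain starts no later than $t_j-A_j$. Hence

$$\lambda_j\ge\min\{A_j,\ell_{j-1}\}\ge\eta\ell_j,\qquad\ell_j(A_j+\ell_j)\le2\eta m_j.\tag{8}$$

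**Lemma 2** *(i) The ordinary increments produced in $[s,t]$ have total mass at most $Cb(t)(t-s+H(t))$.*

*(ii) Suppose that $b(s)\le y\le s+b(0)$, that $t-s\le4\eta(s)^4y$, and that $z\ge y$ on $(s,t]$. Then*

$$\sum_{\tau_l'\in(s,t]}\frac{m_l}{z(\tau_l')^2}\le C\eta(s).$$

**Proof:** See Appendix.

Now let $i$ be a departure or alarm increment, associated with job $n$. Its window starts at $\max\{r(\pi),t_{j-1}\}$. Call it *complete* if $r(\pi)\ge t_{j-1}$, and *truncated* otherwise. Define

$$(I_i,Y_i)=\begin{cases}([r(\pi),r_n],\ 0)&\text{if complete},\\([t_{j-1}-A_{j-1},r_n],\ A_{j-1})&\text{if truncated}.\end{cases}$$

Let $X_i=\tau_i-r_n$, which is $W_n$ for a departure and $A_j$ for an alarm. In all cases,

$$\lambda_i=|I_i|+X_i-Y_i.\tag{9}$$

Call the increment *congested* if $I_i$ is congested, and *free* otherwise.

**Lemma 3** *(i) A free increment satisfies $F_i\ge\omega_i(X_i-Y_i)+\delta m_i/\kappa$.*

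*(ii) A congested increment satisfies $F_i\ge\omega_i(X_i-Y_i)-\kappa m_i$ and $\lambda_i\le\kappa B(r_n)$.*

*(iii) A complete departure increment satisfies $F_i\ge W_n-W_n(v)$.*

**Proof:** Let $q_i$ be the integral of $s_a(v)/s_a(u(t))$ along the chain over the window. Convexity gives

$$\langle\nabla\log s_a(u),u-v\rangle\ge1-\frac{s_a(v)}{s_a(u)}.$$

Thus $F_i\ge\omega_i(\lambda_i-q_i)$. Also $\lambda_i/\kappa\le q_i\le\kappa\lambda_i$.

Each activity contributes at most $s_a(v)$ to $q_i$, since its speed integrates to at most one. By (F3) and the ordering of jobs along a chain, all activities in the window belong to jobs released in $I_i$. Therefore $q_i\le S(I_i)$.

If the increment is free, then $q_i\le(1-\delta)|I_i|$. By (9), $\lambda_i-q_i\ge X_i-Y_i+\delta|I_i|$. Since $|I_i|\ge q_i\ge\lambda_i/\kappa$, this proves (i).

If it is congested, (5) gives $q_i\le B(r_n)$, and (9) gives $\lambda_i\ge X_i-Y_i$. This proves (ii).

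For (iii), we have $W_n=r(\pi)+\lambda_i-r_n$, whereas (2) gives $W_n(v)\ge r(\pi)+q_i-r_n$. □

The surplus in (i) is proportional to the mass, which lets it absorb the errors that depend on the scheme's own congestion. Let $\mathcal P$ consist of all alarm increments and all free departure increments. Set

$$M=\sum_{i\in\mathcal P}m_i,\qquad M_\eta=\sum_{i\in\mathcal P}\eta(\tau_i)m_i.$$

### 4.3 The Lower Estimate

Let $\Theta=9\Lambda\sum H(t_j)^2$, where the sum is over the checkpoints of all components with $3\Lambda\eta(t_j)^4>1$.

**Proposition 2**

$$\sum_iF_i\ge\mathcal L(T)-\mathcal L_v(T)+\frac\mu2\int_0^T|u-v|^2dt+\frac\delta\kappa M-CM_\eta-C\eta_T^{-23}\mathcal E-\Theta.$$

**Proof:** *Step 1: cost increments.* By convexity, their contribution is at least

$$\int_0^T\Big[c(u)-c(v)+\frac\mu2|u-v|^2\Big]dt.$$

*Step 2: departure increments.* A truncated departure increment has $j\ge1$, and

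$$\lambda_i\ge H(t_{j-1})\ge H(r_n)/2,\qquad Y_i\le h(t_{j-1})\le2\eta(\tau_i)\lambda_i.\tag{10}$$

Every free departure increment therefore satisfies $F_i\ge W_n+(\delta/\kappa-2\eta(\tau_i))m_i$.

A complete congested one satisfies $F_i\ge W_n-W_n(v)$. For a truncated congested one, Lemma 3(ii) and (10) give $B(r_n)\ge H(r_n)/(2\kappa)$. By (6),

$$F_i\ge W_n-CB(r_n)\ge W_n-C\eta_T^{-8}\psi(r_n).$$

By Lemma 1, these last errors total at most $C\eta_T^{-8}\mathcal E$.

*Step 3: alarm increments.* Lemma 3 gives

$$F_j\ge w_j(A_j-A_{j-1})+\frac\delta\kappa m_j-(\kappa+1)m_j\mathbf 1\{j\text{ congested}\}.\tag{11}$$

To sum the first term for one component, put

$$\theta_j=\eta(t_j)^{-3},\qquad\phi_j(x)=\tfrac12(x^2-h(t_j)^2)^+,\qquad P_j=\phi_j(A_j).$$

The function $\phi_j$ is convex and $\phi_j\le\phi_{j-1}$. Hence, for every $j\ge1$,

$$\mathbf 1\{j\text{ is an alarm}\}\,\theta_jA_j(A_j-A_{j-1})\ge\theta_j(P_j-P_{j-1}).$$

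Since $P_0=0$, the sum of the right sides is at least $-\sum_j(\theta_{j+1}-\theta_j)P_j$. Only alarms have $P_j\ne0$. For these, Assumption 2, (F1), (F2) and (8) give, with $\eta=\eta(t_j)$,

$$(\theta_{j+1}-\theta_j)P_j\le C\eta^{-2}A_j\frac{A_j\ell_j}{t_j+b(0)}\le C\eta^{-2}A_j\min\{A_j,\ell_j\}\le C\eta m_j.$$

The first terms in (11) thus total at least $-CM_\eta$.

Now consider a congested alarm. By Lemma 3(ii) and (8), the point $t_j-A_j$ lies in a congested interval $I$ with

$$|I|\ge\lambda_j/(2\kappa)\ge\eta_T^5z_j/(2\kappa).$$

Set $D=2\kappa\eta_T^{-5}$. Each of $\lambda_j$, $A_j$ and $b(\min I)$ is at most $D|I|$. Every $t$ in the window is therefore within $D|I|$ of $I$, and

$$w_j\le\eta_T^{-3}D|I|\le\eta_T^{-3}D(D+1)^2\Psi_D(t).$$

The alarm windows of one component do not overlap. Integrating over them and using Lemma 1, we find that the congested alarms have total mass at most $C\eta_T^{-23}\mathcal E$.

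It remains to bound the delays of jobs that produce no increment.

*Step 4: jobs excluded by the cap.* Suppose $j-1$ is not an alarm and the cap is exceeded in $(t_j,t_{j+1}]$. By (F4), the jobs departing there are released in an interval $I\subset[0,T]$ with $|I|\le3H(t_j)$ and $N(I)>b(t_j)$. Each has $W_n\le3H(t_j)$.

If all of them have $B(r_n)\ge3H(t_j)$, then $B(r_n)\ge H(r_n)$. By (6), $W_n\le\eta_T^{-8}\psi(r_n)$, and Lemma 1 applies.

Otherwise, (5) gives $b(t_j)<N(I)\le3\Lambda H(t_j)$. Then $3\Lambda\eta(t_j)^4>1$, and their total delay is at most $9\Lambda H(t_j)^2$.

The jobs excluded by the cap thus have total delay at most $C\eta_T^{-8}\mathcal E+\Theta$.

*Step 5: jobs excluded by an alarm.* Let job $n$ depart in $(t_{j+1},t_{j+2}]$, where $j$ is an alarm. We claim that every $t\in(r_n,e_n)$ lies in $[t_i-2\ell_i,t_i+3\ell_i]$ for some alarm $i\le j$.

If $t\ge t_j$, take $i=j$. Otherwise $t\in[t_l,t_{l+1})$ with $l<j$, and we take the first alarm $i\ge l$. If neither $l$ nor $l+1$ is an alarm, the job is present at $t_{l+2}$ with age greater than $H(t_{l+1})>h(t_{l+2})$. Thus $i\le l+2$. Each checkpoint interval between $t_l$ and $t_i$ has length at most $H(t_i)\le\ell_i$, which proves the claim.

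By (F3), the job is released in $I_i'=[t_i-A_i,t_i+3\ell_i]\cap[0,T]$. The total delay of these jobs is therefore at most $\sum_{\text{alarms}}5\ell_iN(I_i')$.

Write $\eta=\eta(t_i)$. The interval $[t_i-\eta\ell_i,t_i]$ lies in both $I_i'$ and the alarm window. For $t$ in this interval, $\ell_i\ge H(t)$, so (5) and (6) give

$$N(I_i')\le\Lambda(A_i+3\ell_i)+\Lambda\eta_T^{-8}\psi(t).$$

Averaging over $t$ and using (8), we obtain

$$\ell_iN(I_i')\le C\eta m_i+\Lambda\eta_T^{-9}\int_{t_i-\eta\ell_i}^{t_i}\psi\,dt.$$

These jobs have total delay at most $CM_\eta+C\eta_T^{-9}\mathcal E$. Adding the five steps and using $W_n(v)\ge0$ completes the proof. □

### 4.4 The Upper Estimate

**Proposition 3**

$$\sum_iF_i\le\frac{R^2b(0)^2}2+\frac12\int_0^T(b^2)'|u-v|^2dt+CM_\eta+C\mathcal E.$$

**Proof:** An update (4) from $u^-$ to $u^+$ satisfies

$$\langle g,u^--v\rangle\le\frac{z^2}2\big(|u^--v|^2-|u^+-v|^2\big)+\frac{|g|^2}{2z^2}.$$

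An increment $l$ contributes at most $Gm_l/z(\tau_l')^2$ to the movement of the control. In each $F_i$, replace $u(t)$ by the control just before increment $i$ is reported, and bound the difference by the intervening movement. Summation by parts then gives

$$\sum_iF_i\le\frac{R^2b(0)^2}2+\frac12\int_0^T(b^2)'|u-v|^2dt+\frac{R^2}2V+G^2\Gamma.\tag{12}$$

Here $V$ is the sum of the upward jumps of $z^2$, and

$$\Gamma=\sum_{(i,l):\ \tau_i-\lambda_i<\tau_l'\le\tau_i'}\frac{m_im_l}{z(\tau_l')^2}.$$

Pairs in the same report account for the terms $|g|^2/(2z^2)$. We have also used that, between checkpoints, $z^2$ increases by no more than $b^2$ does.

An upward jump of $z^2$ is caused by a posted age $A_j>z(t_j)\ge z_{j-1}$. Then $j$ is an alarm and $\lambda_j=\ell_{j-1}$. The jump is at most

$$A_j^2-A_{j-1}^2\le2A_j\ell_{j-1}=2\eta(t_j)^3m_j.$$

Hence $V\le2M_\eta$. We divide the pairs in $\Gamma$ into three classes.

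*Pairs with $i\in\mathcal P$.* For an alarm, apply Lemma 2(ii) to $(t_{j-1},t_j]$ with $y=z_{j-1}$. For a departure, apply it with $s=\tau_i-\lambda_i$, $t=\tau_i'$ and $y=b(s)$, noting that $t-s\le3H(\tau_i)\le4H(s)$. By (F1), these pairs contribute at most $CM_\eta$.

*Pairs with $i\notin\mathcal P$ and $l\in\mathcal P$.* Fix $l$ and put $t=\tau_l'$. Each such $i$ is ordinary and has $\tau_i\in[t-1,t+3H(t)]$. By Lemma 2(i), their total mass is at most $Cb(t)H(t)\le C\eta(t)^4z(t)^2$. These pairs also contribute at most $CM_\eta$.

*Pairs with $i,l\notin\mathcal P$.* Give each increment outside $\mathcal P$ an anchor $x_i$. For a congested departure, take $x_i=r_n$. For a cost increment, take $x_i\in[\tau_i-1,\tau_i]$ with $\psi(x_i)\le\int_{\tau_i-1}^{\tau_i}\psi\,dt$. Lemma 1 gives $\sum_i\psi(x_i)\le C\mathcal E$.

Put $\hat m_i=\max\{m_i,1\}$. By Lemma 3(ii), (F4), (9) and (10),

$$\hat m_i\le\kappa B(x_i),\qquad\hat m_i\le b(\tau_i)/128,\qquad0\le\tau_i-x_i\le2\hat m_i.$$

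Charge each pair to a member $f$ with the larger value of $\hat m$. The two production times differ by at most $2\hat m_f$. Both anchors and both report times are therefore within $5\hat m_f$ of $x_f$.

Since $b$ is 1-Lipschitz, $z(\tau_l')\ge b(x_f)/2$ and $\hat m_f\le b(x_f)$. By (5), at most $CB(x_f)$ pairs are charged to $f$. Their contribution is at most

$$CB(x_f)\frac{\hat m_f^2}{b(x_f)^2}\le C\psi(x_f).$$

This class contributes at most $C\mathcal E$. Substitution in (12) proves the result. □

### 4.5 Convergence of the Scheme

From here on, $B$ again has its unrestricted definition.

**Theorem 1** *Let Assumptions 1 and 2 hold, and let $\delta\in(0,1)$ and $\Lambda\ge1$. There is a constant $C_*=C_*(K,G,R,\Lambda)$ with the following property. If $\eta(T_0)\le\delta/C_*$ for some $T_0\ge0$, then for every input, initial control and admissible reporting pattern, every $v\in U$, and every $T\ge\epsilon(0)^{-1/2}$,*

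$$\begin{aligned}\mathcal L(T)\le\ &\mathcal L_v(T)+\frac{R^2}2\left[\frac1{\epsilon(0)}+\int_0^T\big((1/\epsilon)'-\mu\big)^+dt\right]\\&+\frac{C_*}{\eta(T)^{23}}\int_0^T\min\{B(t),\epsilon(t)B(t)^3\}\,dt+C_0.\end{aligned}\tag{13}$$

*The constant $C_0$ depends only on $K,G,R,\Lambda,T_0$ and the design functions. It is zero if $T_0=0$. The expression in square brackets is at most $1/\epsilon(T)$.*

**Proof:** If $[0,T]$ is congested, use (7). Otherwise, Propositions 2 and 3 give (13) with $C_0$ replaced by

$$\Theta+\sum_{i\in\mathcal P}\Big(C\eta(\tau_i)-\frac\delta\kappa\Big)m_i.$$

Choose $C_*\ge\max\{\kappa C,3\Lambda\}$. Then only checkpoints and increments before $T_0$ contribute positively.

There are at most $K(T_0+1)$ such checkpoints, so $\Theta\le9\Lambda K(T_0+1)H(T_0)^2$. Lemma 2(i) bounds the ordinary mass before $T_0$. The alarm mass is at most $K\eta(T_0)^{-3}T_0^2$, since $A_j\le t_j$. None of these bounds depends on the input. If $T_0=0$, there are no positive contributions. □

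The constants depend on the dimension of $u$ and the size of each precedence network only through $G$ and $R$. We now introduce randomness.

**Assumption 3:** The input is obtained from a two-sided input by deleting the jobs released before time zero. The two-sided input is stationary and ergodic under time shifts and has finite job intensity. The reporting and tie-breaking rules are measurable.

Define $\bar W_n(v)$ and $\bar B(t)$ from the two-sided input, using a supremum in (2). They dominate $W_n(v)$ and $B(t)$. The steady-state cost rate of $v$ is

$$J(v)=c(v)+E\sum_{0<r_n\le1}\bar W_n(v).$$

This function is convex and may be infinite. Put $J^*=\inf_UJ$.

Call $v$ *stable of order $p$* if $E\bar B(0)^p<\infty$ for some $\delta$ and $\Lambda$. Section 5 verifies this property from the primitives of the model. Stationarity and the ergodic theorem give

$$E\mathcal L_v(T)\le TJ(v),\qquad\limsup_{T\to\infty}\mathcal L_v(T)/T\le J(v)\quad\text{a.s.}\tag{14}$$

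We also use

$$\min\{x,\epsilon x^3\}\le\epsilon^{(p-1)/2}x^p,\qquad1\le p\le3.\tag{15}$$

**Lemma 4** *Under Assumption 3, there are continuous functions $J_m\uparrow J$ on $U$ with the following property. If the control has total variation $o(T)$ on $[0,T]$, then almost surely, for every $m$,*

$$\liminf_{T\to\infty}\frac1T\Big[\mathcal L(T)-\int_0^TJ_m(u(t))\,dt\Big]\ge0.$$

**Proof:** See Appendix.

**Theorem 2** *Let Assumptions 1 and 3 hold, and use the universal choice (3). Suppose that $J^*$ is finite and equals the infimum of $J$ over the controls that are stable of some order $p>1$. Then $U^*=\arg\min J$ is nonempty and, from every initial control, almost surely,*

$$\frac{\mathcal L(T)}T\to J^*,\qquad\frac1T\int_0^T\operatorname{dist}(u(t),U^*)\,dt\to0.$$

**Proof:** Let $v$ be stable of order $p$, where we may take $p\in(1,3]$. Since $\eta(t)\to0$, Theorem 1 applies for its $\delta$ and $\Lambda$.

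The ergodic theorem gives $\int_0^T\bar B^p\,dt=O(T)$ almost surely. By (15) and integration by parts, the excess over $\mathcal L_v(T)$ in (13) is

$$O\big(\sqrt T+T^{1-(p-1)/4}\log^{23}T\big)=o(T).$$

Apply (14) along a minimizing sequence of such controls. This gives $\limsup\mathcal L(T)/T\le J^*$.

Lemma 2(ii) bounds the variation of $u$ on $(s,s+H(s)]$ by a constant. Since $H(s)\to\infty$, the total variation is $o(T)$, and Lemma 4 applies.

As an increasing limit of continuous functions, $J$ is lower semicontinuous. Hence $U^*$ is nonempty and compact. Moreover, $\min_FJ_m\uparrow\min_FJ$ on every nonempty compact set $F$. Taking $F=U$ gives $\liminf\mathcal L(T)/T\ge J^*$.

Finally, fix $\xi>0$ and suppose $F=\{u\in U:\operatorname{dist}(u,U^*)\ge\xi\}$ is nonempty. If the time spent in $F$ has upper density $f$, Lemma 4 gives

$$J^*\ge(1-f)\min_UJ_m+f\min_FJ_m.$$

Since $\min_FJ>J^*$, letting $m\to\infty$ forces $f=0$. □

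**Corollary 1** *Let Assumptions 1 and 3 hold, and let $v$ be stable of order $p\in[1,3]$ with constants $\delta,\Lambda$. Take a constant $\eta\le\min\{\frac14,\delta/C_*\}$, and take $t_*$ large enough for Assumption 2.*

*(i) For constant $\epsilon\le\eta^8$, almost surely,*

$$\limsup_{T\to\infty}\mathcal L(T)/T\le J(v)+C_*\eta^{-23}E\min\{\bar B(0),\epsilon\bar B(0)^3\}.$$

*The last term tends to zero with $\epsilon$, and is $O(\epsilon)$ if $p=3$.*

*(ii) If $p>1$ and $\epsilon(t)=(t+t_*)^{-2/(p+1)}$, then $E\mathcal L(T)\le TJ(v)+O(T^{2/(p+1)})$.*

*(iii) If $p=3$, $\mu>0$ and $\epsilon(t)=1/(\mu(t+t_*))$, then $E\mathcal L(T)\le TJ(v)+O(\log T)$.*

*With $\eta(t)=1/\log(t+t_*)$, parts (ii) and (iii) hold with an extra factor $\log^{23}T$ in the error, and no knowledge of $\delta$ or $\Lambda$ is needed.*

**Proof:** Insert (14) and (15) in (13). Use the ergodic theorem and dominated convergence for (i), and take expectations for the other statements. □

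**Remark:** For $p=3$, the orders $\sqrt T$ and $\log T$ are those of online gradient descent without any dynamics [10, 22].

## 5 An Application

Suppose that each component is an event graph: its jobs follow a fixed precedence pattern, invariant under a shift of the job index. Component $k$ has stationary renewal arrivals of rate $\nu_k\in(0,\infty)$. Its jobs have i.i.d. collections of duration functions, independent of the arrivals. We retain Assumptions 1 and 3. The latter holds, for instance, for independent components with Poisson arrivals.

Let $S_{k,m}(v)$ be the largest duration of a chain within $m$ consecutive jobs of component $k$. A chain splits into chains in consecutive blocks of jobs, so these durations are subadditive. By Kingman's theorem [12], almost surely,

$$\frac{S_{k,m}(v)}m\to\chi_k(v)=\inf_m\frac{ES_{k,m}(v)}m,$$

provided durations have finite mean. The *load* $\rho(v)=\max_k\nu_k\chi_k(v)$ is convex in $v$. With blocking, it generally has no closed form even when all distributions are known.

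**Proposition 4** *Suppose that the total duration of a job has a finite moment of order $p+1$, where $p\ge1$. Every $v$ with $\rho(v)<1$ is stable of order $p$ and has $J(v)<\infty$. If such a control exists, then $J^*=\inf\{J(v):\rho(v)<1\}$.*

**Proof:** By Assumption 1, the moment condition does not depend on the control. We use the following theorem of Kiefer and Wolfowitz [11]; see also [1, Ch. X]. A random walk with i.i.d. steps of negative mean, whose positive parts have a finite $(p+1)$st moment, has a supremum with finite $p$th moment.

Choose $\rho'$ and $\delta$ with $\rho(v)<\rho'<1-\delta$. Group the jobs of component $k$ released after zero into blocks of $m$, where $ES_{k,m}(v)<\rho'm/\nu_k$. Let $X_i$ be the largest chain duration in block $i$. Let $\xi_i$ be the time between the first releases of blocks $i$ and $i+1$. Writing $S_k$ for $S$ restricted to component $k$, we have

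$$\sup_{y\ge0}\{S_k([0,y])-\rho'y\}\le X_1+\sup_j\sum_{i<j}(X_{i+1}-\rho'\xi_i).$$

The right side has a finite $p$th moment. The same argument applies backwards in time. It also applies to job counts, with $m=1$, $X_i=1$ and slope $\nu_k+1$.

Let $Z$ be the sum of all these suprema, and take $\Lambda=1+\sum_k(\nu_k+1)$. Every interval $I\ni0$ satisfies

$$S(I)\le\rho'|I|+Z,\qquad N(I)\le(\Lambda-1)|I|+Z.$$

Hence $\bar B(0)\le1+Z/(1-\delta-\rho')$, and $v$ is stable of order $p$. The backward bound started from a typical job bounds $\bar W_n(v)$, so $J(v)<\infty$.

Now let $J(u)<\infty$. Viewed from a typical job of component $k$, the delays $\bar W_n(u)$ form a stationary sequence with finite mean. Thus $\max_{i\le n}\bar W_i(u)=o(n)$ almost surely. By (2),

$$S_{k,n}(u)\le r_n-r_1+\max_{i\le n}\bar W_i(u),$$

so $\rho(u)\le1$. For $0<\alpha\le1$, the control $(1-\alpha)u+\alpha v$ has load below one and cost at most $(1-\alpha)J(u)+\alpha J(v)$. Letting $\alpha\to0$ proves the last assertion. □

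Combining Proposition 4 with Theorem 2 and Corollary 1 gives the following.

**Corollary 2** *In this setting, suppose that job durations have a finite moment of some order above two and that some control has load below one. With the universal choice (3), from every initial control, $\mathcal L(T)/T\to J^*$ and the time-average distance of the control from $U^*$ tends to zero, almost surely.*

*If fourth moments are finite and some minimizer of $J$ has load below one, the choices in Corollary 1 give $E\mathcal L(T)\le TJ^*+O(\sqrt T)$. The error improves to $O(\log T)$ if $\mu>0$.*

The first moment condition is close to necessary. A $GI/GI/1$ queue with infinite service variance has infinite mean delay [11].

**Example (continued):** Suppose packet sizes have a finite moment of order above two, with mean $\bar\sigma_k$ at queue $k$. Then $\rho(v)=\max_k\nu_k\bar\sigma_k/v_k$. Corollary 2 applies whenever

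$$\sum_k\max\{\underline u,\nu_k\bar\sigma_k\}<1.$$

The nodes attain the smallest mean number of packets in the system achievable by a fixed allocation in $U$. They need not know the arrival rates, and they may start from an allocation that overloads some queues. △

## 6 Conclusions

For convex precedence networks, on-line optimization by perturbation analysis does not require a known stable set of controls. The additive scheme can fail in overload. Limiting its memory, adding age-weighted increments and reducing the step size when jobs are old yields a cost bound governed by the comparison control alone.

We have not optimized the constants or the powers of $\eta$, and they should not be read as practical tuning rules. The proof uses convex sample durations, a precedence order independent of the control, and instantaneous messages. It does not cover the slotted Bernoulli polling model of [19] or controlled routing. Those cases, and comparison with a time-varying control, remain open here.

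## APPENDIX

**Lemma 1:**

**Proof:** The expression $\varphi(I)$ increases under inclusion of intervals. For $t\in I$, the bound $0\le b'\le1$ gives

$$\max\{b(t),|I|\}\le b(\min I)+|I|\le2\max\{b(t),|I|\}.$$

Therefore $\Psi_0\le\psi\le4\Psi_0$ on $[0,T]$.

For $y>0$, the set $E_y=\{\Psi_0>y\}$ is the union of the congested intervals with $\varphi(I)>y$. Each has length greater than $y$, so $E_y$ has finitely many connected components. If $I$ lies in a component $F$, its $D|I|$-neighborhood lies in the $D|F|$-neighborhood of $F$. Thus

$$|\{\Psi_D>y\}|\le(2D+1)|E_y|.$$

Each component also satisfies $N(\bar F)\le\Lambda|F|$. Otherwise $\bar F\ne[0,T]$, and a slightly longer subinterval of $[0,T]$ containing $\bar F$ would be congested with $\varphi>y$. This contradicts the maximality of $F$.

Hence $E_y$ contains at most $\Lambda|E_y|$ releases. Integrating both bounds over $y$ proves the lemma. □

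**Lemma 2:**

**Proof:** (i) A checkpoint interval containing departure increments has length $H(t_j)$. Their total mass is at most $2b(t_j)H(t_j)$. For each component, the intervals of this kind that meet $[s,t]$ have total length at most $t-s+2H(t)$. Cost increments add mass at most $K(t-s+1)$.

(ii) We have $b(t)\le2y$ and $1\le H(t)\le2\eta(s)^4y$. The ordinary increments reported in $(s,t]$ are produced in $[s-1,t]$. By (i), they contribute at most $C\eta(s)^4$.

For an alarm at $t_j\in(s,t]$, (F2) gives $A_j\le2z(t_j)$, and so

$$\frac{m_j}{z(t_j)^2}\le\frac{2\eta(t_j)^{-3}\ell_{j-1}}{\max\{y,z_{j-1}\}}.$$

For each component, the first such alarm contributes at most $2\eta(t_j)^{-3}\eta(t_{j-1})^4\le C\eta(s)$. For the later ones, the lengths $\ell_{j-1}$ total at most $t-s$. By (F1), they contribute at most $8\eta(t)^{-3}\eta(s)^4\le C\eta(s)$. □

**Lemma 4:**

**Proof:** For an integer $m\ge1$, restrict the supremum defining $\bar W_n(v)$ to chains with $r(\pi)\ge r_n-m$. Let $W_n^m(v)$ be the minimum of the result and $m$. Define $J_m$ as $J$, with $W_n^m$ in place of $\bar W_n$. Monotone convergence gives $J_m\uparrow J$.

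In this proof, $W_n$ is the actual delay. Suppose that $r_n\ge m$ and $|u(t)-v|\le\xi$ on $[r_n-m,r_n+m]$. Then

$$\min\{W_n,m\}\ge W_n^m(v)-2m(e^{G\xi}-1).\tag{16}$$

This is immediate if $W_n\ge m$. Otherwise each admissible chain is executed within that interval, and

$$s_\pi(v)\le e^{G\xi}(e_n-r(\pi))\le e_n-r(\pi)+2m(e^{G\xi}-1).$$

The same comparison for two fixed controls shows that the functions $W_n^m$ are equicontinuous. In particular, $J_m$ is continuous.

For $\Delta>0$, set

$$\zeta_\Delta(t)=\sup_{v\in U}\Big|\frac1\Delta\sum_{t<r_n\le t+\Delta}W_n^m(v)+c(v)-J_m(v)\Big|.$$

The mean ergodic theorem on a finite net of $U$, with equicontinuity, gives $E\zeta_\Delta(0)\to0$ as $\Delta\to\infty$. Also,

$$\int_0^TQ\,dt\ge\int_m^{T-\Delta-m}\frac1\Delta\sum_{t<r_n\le t+\Delta}\min\{W_n,m\}\,dt.$$

Because the total variation is $o(T)$, the times $t$ for which $u$ varies by more than $\xi$ on $[t-m,t+\Delta+m]$ have density zero. At all other times, apply (16) with $v=u(t)$.

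By the ergodic theorem, the lower limit in the lemma is at least

$$-E\zeta_\Delta(0)-2m(e^{G\xi}-1)\,EN([0,1]).$$

Letting $\Delta\to\infty$ and $\xi\to0$ along sequences completes the proof. □
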